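\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{es}[theorem]{Example}
\newtheorem{problem}{Problem}
\def\phi{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title[Pursuit time of many weak pursuers]{The order of the optimal pursuit time for many weak pursuers with integral constraints on a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fixed control resource is divided equally among $m$ pursuers, who chase one evader in a compact convex set $N$ with nonempty interior. Motions are simple, constraints are integral, and strategies may use the past. In the plane, under coordinate-wise constraints, we show that a total advantage in one coordinate gives capture in time $O(m\log m)$. The known construction takes time of order $m^2$. The order $m\log m$ is optimal if the evader starts at a distance bounded below from the pursuers and from the boundary. For Euclidean constraints with total resources $\rho^2>\sigma^2$ and such initial positions, the optimal time has order $m\log m$ in the plane and $m^{2-2/n}$ in dimension $n\ge3$. In the plane, its ratio to $|N|\,m\log m/(\pi(\rho^2-\sigma^2))$ tends to $1$ as first $m\to\infty$ and then $\sigma\uparrow\rho$. Strategies are constructed for both sides.
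\end{abstract}
\maketitle

\section{Introduction}

Two questions are asked about a pursuit game: whether the evader can be caught, and how soon. Both go back to the books of Isaacs \cite{isa} and Petrosyan \cite{pet}. Under integral constraints the first question has a striking answer: the resources of the pursuers add up, so that many weak pursuers can catch a strong evader. This paper is about the time that they need.

Satimov, Rikhsiev and Khamdamov \cite{srk} considered the linear game
$$\dot z_i=C_iz_i-u_i+v,\qquad i=1,\dots,m.$$
Under assumptions on the matrices $C_i$, they showed that a larger total resource suffices for capture. Ibragimov and Satimov \cite{is} proved this for simple motions of many pursuers and many evaders on a convex set. In their strategy one pursuer moves at a time while the others wait. Evasion from many pursuers was studied in \cite{isam} and, for coordinate-wise constraints in the plane, in \cite{isal}.

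For one pursuer and one evader on a closed convex set, Ibragimov \cite{ibr} found the optimal pursuit time and optimal strategies.

Alias, Ibragimov, Ferrara, Salimi and Monsi \cite{src} (see also \cite{fis}) studied simple motions on a planar convex set with the constraints
$$\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad \int_0^\infty v_j^2\,dt\le\sigma_j^2,\qquad j=1,2.$$
Their condition for capture is $\sum_i\rho_{ij}^2>\sigma_j^2$ for just one $j$. The pursuers take turns to match that coordinate of the evader and to sweep the set in the other direction. If $\rho_{ij}^2=\rho_j^2/m$ and $j=1$, the time allotted to these turns is
$$m^2\Big(\frac{d^2}{\rho_1^2-\sigma_1^2}+\frac{c^2}{\rho_2^2}\Big),$$
where $d$ and $c$ measure the size of the set. The obvious lower bound, the time that one pursuer needs to travel a fixed distance, is of order $m$. We know of no work that closes this gap.

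We prove that the true order is $m\log m$ when the evader does not start close to a pursuer or to the boundary. For Euclidean constraints we also find the leading constant in the limit of a small advantage. It depends on the set only through its area. In dimension $n\ge3$ the logarithm is replaced by a power of $m$.

The pursuers spread over the set and flow towards the evader, so that a fresh pursuer is always near it. The evader makes jumps on all scales, chosen so that the pursuers cannot reach it more cheaply than by such a flow. The logarithm is the energy of a planar flow into a point.

Several ingredients are borrowed. The final attacks use parallel approach \cite{pet}, the relay of \cite{srk,is} and the sweep of \cite{src}. Flow energies are a standard tool for random walks \cite{ds}, and they produce a similar logarithm in random matching \cite{akt,ast}. Jumps on many scales are used for evasion in the hunter and rabbit game \cite{bab}. We choose the jumps by a potential function, in the manner of \cite{ers}. Lemma \ref{dodge} is a version of the manoeuvre of Chernous'ko \cite{che}, with a lag as in \cite{isal}. We prove what we need of these.

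\section{Statement of the problem}

Let $N\subset\R^n$, $n\ge2$, be a convex body, that is, a compact convex set with nonempty interior. Its volume is $|N|$ and its diameter is $D$. The players move according to
\begin{equation}\label{dyn}
\dot x_i=u_i,\quad x_i(0)=x_{i0}\in N,\quad i=1,\dots,m,\qquad \dot y=v,\quad y(0)=y_0\in N.
\end{equation}
Write $\|f\|^2=\int_0^\infty|f|^2dt$. The \emph{energy} of a motion is the integral of its squared speed. We consider the coordinate-wise constraints, for $n=2$,
\begin{equation}\label{cw}
\|u_{ij}\|^2\le\rho_j^2/m,\qquad \|v_j\|^2\le\sigma_j^2,\qquad j=1,2,
\end{equation}
and the Euclidean constraints
\begin{equation}\label{eu}
\|u_i\|^2\le\alpha_i\rho^2,\qquad\|v\|^2\le\sigma^2 .
\end{equation}
The \emph{shares} $\alpha_i$ are positive and sum to $1$. The body $N$ and the positive numbers $\rho_j,\sigma_j,\rho,\sigma$ are fixed. The shares and initial positions may vary with $m$.

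\begin{definition}
A measurable control is admissible if it satisfies the constraint of its player and keeps that player in $N$.
\end{definition}

\begin{definition}\label{strat}
A strategy of the pursuers assigns admissible controls $u_1,\dots,u_m$ to every admissible $v$, in such a way that, for each $t$, their restrictions to $[0,t]$ depend only on the restriction of $v$ to $[0,t]$.
\end{definition}

\begin{definition}
The optimal pursuit time $T_m$ is the infimum of the numbers $T$ for which some strategy ensures, against every admissible $v$, that $x_i(t)=y(t)$ for some $i$ and some $t\le T$.
\end{definition}

Lower bounds need a condition on the initial positions, since the pursuers might otherwise start arbitrarily close to the evader.

\begin{definition}
The initial positions are separated if there is $d_0>0$, independent of $m$, such that $\dist(y_0,\partial N)\ge d_0$ and $|x_{i0}-y_0|\ge d_0$ for all $i$.
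\end{definition}

\begin{problem}
Determine the growth of $T_m$ as $m\to\infty$.
\end{problem}

\section{Main results}

\begin{theorem}\label{A}
In the planar game \eqref{dyn}, \eqref{cw}, let $\rho_j>\sigma_j$ for at least one $j$. Then $T_m=O(m\log m)$, uniformly in the initial positions. For separated initial positions, $\liminf T_m/(m\log m)>0$.
\end{theorem}

\begin{theorem}\label{B}
In the game \eqref{dyn}, \eqref{eu}, let $n=2$ and $\beta=\sigma^2/\rho^2<1$. Put
$$T_m^*=\frac{|N|}{\pi}\cdot\frac{m\log m}{\rho^2-\sigma^2}.$$
For arbitrary shares and initial positions, $\limsup T_m/T_m^*\le1$. For equal shares and separated initial positions,
\begin{equation}\label{two}
\beta-(1-\beta)\log\frac1{1-\beta}\ \le\ \liminf_{m\to\infty}\frac{T_m}{T_m^*}\ \le\ \limsup_{m\to\infty}\frac{T_m}{T_m^*}\ \le\ \beta .
\end{equation}
Both bounds in \eqref{two} are positive and tend to $1$ as $\beta\uparrow1$.
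\end{theorem}

\begin{theorem}\label{C}
In the game \eqref{dyn}, \eqref{eu}, let $n\ge3$ and $\rho>\sigma$. Then $T_m=O(m^{2-2/n})$, uniformly in the shares and initial positions. For equal shares and separated initial positions, $\liminf T_m/m^{2-2/n}>0$.
\end{theorem}

The upper bounds are proved in Subsections \ref{s1} and \ref{s2}, and the lower bounds in Subsections \ref{s3} and \ref{s4}. The letter $C$ denotes constants that depend only on the fixed data and on auxiliary parameters already chosen. The area of the unit sphere in $\R^n$ is $\varsigma$. We often use the fact that slowing a motion down by some factor divides its energy by that factor.

\subsection{Keeping a pursuer near every point}\label{s1}

With each pursuer we associate a \emph{marker}, which starts at $x_{i0}$ and moves in $\R^n$ without any constraint.

\begin{proposition}\label{supply}
For every convex body $B\subset\R^n$ and every $\eps>0$ there is $C>1$ with the following property. Any $m$ markers starting in $B$ can be steered through a fixed schedule of stages of unit length, called rounds and regroupings, as follows.

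{\rm(a)} The rounds are numbered $k=m,m-1,\dots,1$. When round $k$ begins, an arbitrary point of $B$ is announced. A marker within $Ck^{-1/n}$ of this point is released at once and takes no further part. During the round the unreleased markers spend total energy at most
$$c_k=(1+\eps)\frac{|B|\log k}{4\pi k}+\frac Ck\quad(n=2),\qquad c_k=Ck^{-2/n}\quad(n\ge3).$$

{\rm(b)} Regroupings precede certain rounds $k_1>k_2>\cdots$, with $k_{l+1}\le(1-1/C)k_l$. The energy spent in the $l$-th regrouping is at most $Ck_l$.

The motion depends only on the announcements already made.
\end{proposition}

\begin{proof}
Fix a small $\eta>0$, a large integer $J>2n$, and then a much larger integer $M$. Let $B^+$ be the $3\eta$-neighbourhood of $B$. All markers will stay in $B^+$. Once their number is below a suitable constant, they stand still, and (a) holds for large $C$. It therefore suffices to describe one \emph{epoch}. It starts with a large number $k$ of markers and consists of one regrouping and $\lfloor k/C_1\rfloor$ rounds, where $C_1\ge2$ is a constant.

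\emph{Step 1. Carriers.} We use the lattice $h\Z^n$, with $h$ chosen below, and label its sites by $\Z^n$. Collections of markers at sites are written as integer-valued functions on $\Z^n$. For $q\in\Z^n$ define a block, its depot and its faces by
$$Q_q=Mq+\{0,\dots,M-1\}^n,\qquad o_q=Mq,\qquad F_{q,j}=\{x\in Q_q:x_j=Mq_j\}.$$
A block is \emph{active} if the point $ho_q$ is within $2\eta$ of $B$. Each active block has $n+1$ \emph{carriers}: one conveyor and $n$ feeders. A carrier accepts integer \emph{orders} $d$ with $|d|\le2J$. To execute an order, it takes a fixed collection $G$ of markers, its \emph{stock}, and rearranges it into $G+\partial d$, where $\partial$ is linear.

For the conveyor, $d\in\Z^n$ and
$$\partial d=\sum_jd_j(\one_{F_{q+e_j,j}}-\one_{F_{q,j}}),\qquad G=\one_{Q_q}+2J\sum_j(\one_{F_{q+e_j,j}}+\one_{F_{q,j}}).$$
This rearrangement can be done so that no marker is displaced by more than $h|d|$. Indeed, regard $\one_{Q_q}$ as cargo and the other terms of $G$ as $2n$ bins. Shift the cargo by $e_j$, put the markers that leave $Q_q$ into the bin on $F_{q+e_j,j}$, and complete the cargo from the bin on $F_{q,j}$. This has effect $\partial e_j$. Perform this operation or its inverse $|d_j|$ times for each $j$. The resulting displacement of each marker has $j$-th component at most $h|d_j|$ in absolute value.

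For the $j$-th feeder, $d\in\Z$ and
$$\partial d=d(\one_{F_{q,j}}-M^{n-1}\one_{o_q}),\qquad G=2J(\one_{F_{q,j}}+M^{n-1}\one_{o_q}).$$
Here the displacements are at most $hM\sqrt n$.

The \emph{reserve} consists of two markers at every active depot and of the collection $3J\sum|\partial e|$. The sum is over all carriers and all coordinate unit vectors $e$ of their order spaces. The stocks and the reserve need at most $M^n+C_nJM^{n-1}$ markers per active block, where $C_n$ depends only on $n$. Define $h$ by
\begin{equation}\label{mesh}
kh^n=(1+C_nJ/M)|B^+|.
\end{equation}
For large $k$, all sites in use lie in $B^+$ and there are at most $|B^+|/(hM)^n$ active blocks. Hence there are enough markers. The regrouping puts the stocks and the reserve in place along straight lines, with energy at most $Ck$. Spare markers stand still throughout the epoch.

\emph{Step 2. A flow.} Put $R=\eta/(hM)$, so that $R^n$ is a constant multiple of $k$. Let $\chi$ be a smooth nonincreasing function, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
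$$X(x)=-\frac{x}{\varsigma|x|^n}\big(\chi(|x|/R)-\chi(2|x|)\big).$$
Let $f_j(q)$ be the flux of $X$, in direction $e_j$, through the common face of the unit cubes centred at $q$ and $q+e_j$. The divergence theorem gives
\begin{equation}\label{div}
\sum_j\big(f_j(q)-f_j(q-e_j)\big)=\mu(q)-\one_{q=0},\qquad 0\le\mu\le CR^{-n}.
\end{equation}
Choose $C_1$ so that $(k/C_1)\max\mu\le1$. Since $|\nabla X(x)|\le C(1+|x|)^{-n}$, both $f(q)-X(q)$ and $f_j(q)-f_j(q-e_j)$ are $O((1+|q|)^{-n})$. Therefore
\begin{equation}\label{flow}
\sum_{q,j}|f_j(q)-f_j(q-e_j)|^2\le C,\qquad
\sum_q|f(q)|^2\le\begin{cases}\frac1{2\pi}\log R+C,&n=2,\\ C,&n\ge3.\end{cases}
\end{equation}

\emph{Step 3. A round.} Release a marker from the depot $o_{q_0}$ nearest to the announced point. Give each carrier a \emph{demand} $w$, constant during the round. With $q'=q-q_0$, the demands of the conveyor and of the $j$-th feeder of block $q$ are
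$$M^{1-n}f(q')\qquad\text{and}\qquad M^{1-n}\big(f_j(q')-f_j(q'-e_j)\big).$$
For large $k$ these expressions vanish outside the active blocks. The terms on the faces cancel, so \eqref{div} gives
\begin{equation}\label{ideal}
\sum_{\text{carriers}}\partial w=\one_{o_{q_0}}-\sum_q\mu(q-q_0)\one_{o_q}.
\end{equation}

Each carrier has a \emph{backlog}. It is zero when the epoch begins, changes at rate $w$, and is carried over from round to round. Whenever its norm reaches $J$, a nearest integer vector $d$ is subtracted from it and issued as an order. The carrier takes its stock from the resting markers and moves them along straight lines to their destinations, where they rest again. The completed fraction of the order grows at rate $|w|/(J-n)$, where $w$ is the current demand.

Just after an order is issued the backlog has norm at most $n$. So each order is finished by the time the next is issued. Also $|d|\le J+n\le2J$. Orders still in progress at the end of the epoch are abandoned.

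\emph{Step 4. There is no shortage.} At any time in the epoch the resting markers, spare ones excluded, form the collection
$$\sum_{\text{idle carriers}}G+\text{reserve}+\sum_{\text{completed orders}}\partial d-\text{released markers}.$$
For each carrier, the sum of the completed orders differs from $\int w\,dt$ by the backlog and the order in progress. This difference has norm at most $3J$, so its effect is covered by the part $3J\sum|\partial e|$ of the reserve. By \eqref{ideal}, the integrated demands replace all markers released in earlier rounds of the epoch. By the choice of $C_1$, they draw at most one marker from each depot. This and the current release are covered by the two reserve markers at each depot. Thus the displayed function is always nonnegative, including just after a release or the issue of an order. All prescribed operations are therefore possible.

\emph{Step 5. Energy.} A conveyor moves at most $M^n(1+4nJ/M)$ markers, each with speed at most $h|w|(J+n)/(J-n)$. A feeder moves at most $C$ markers, each with speed at most $Ch|w|$. By \eqref{flow}, the energy of a round is at most
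$$\Big(1+\frac{4nJ}M\Big)\Big(\frac{J+n}{J-n}\Big)^2M^{2-n}h^2\sum_q|f(q)|^2+Ch^2 .$$
Now use \eqref{mesh}, \eqref{flow} and $\log R=\frac1n\log k+O(1)$. If $\eta$, $1/J$ and $J/M$ are small enough, the energy is at most $c_k$. Since $c_k$ decreases for $k\ge3$, the required bound holds for every round of the epoch.
\end{proof}

\subsection{Strategies of the pursuers}\label{s2}

The nearest-point projection onto $N$ is $1$-Lipschitz, so it does not increase energy. Each pursuer follows the projection of its marker as long as the energy spent by the marker does not exceed the pursuer's resource. After that it stands still. These controls are admissible. If a marker meets the evader without having exceeded that resource, the evader is caught.

\begin{proof}[Proof of the upper bounds in Theorems \ref{B} and \ref{C}]
Fix $\theta\in[0,1)$ and $E>0$. Apply Proposition \ref{supply} with $B=N$, and stop when all rounds $k>\theta^2m$ have been played. Let $S$ be the sum of $\sqrt c$ over the stages played, where $c$ is the energy bound of the stage. The regroupings contribute $O(\sqrt m)$ to $S$. Hence
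$$S^2=(1+\eps+o(1))(1-\theta)^2\,\frac{|N|}{\pi}\,m\log m\qquad(n=2),$$
while $S$ has exact order $m^{1-1/n}$ for $n\ge3$. Give a stage with bound $c$ the duration $S\sqrt c/E$. The total duration is then $S^2/E$, and the unreleased markers spend at most $E$.

Let $\Delta_k$ be the duration of round $k$. When it begins, announce the position of the evader, and let $z_k$ be the vector from the released marker to the evader. During the round this marker moves with velocity $v+z_k/\Delta_k$. It meets the evader at the end of the round and stops. Since $c_k\ge k^{-2/n}$,
$$Z:=\sum_k\frac{|z_k|^2}{\Delta_k}\le\frac{CE}S\sum_{k\le m}k^{-1/n}.$$
Thus $Z=o(1)$ for $n=2$, and $Z\le CE$ for $n\ge3$, with $C$ independent of $E$. If there is no capture, every released marker has exceeded the resource of its pursuer. The rounds are disjoint, so the triangle inequality in $L^2$ gives
\begin{equation}\label{count}
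\rho^2\sum_{i\text{ released}}\alpha_i\le E+(\sigma+\sqrt Z)^2 .
\end{equation}

Take $\theta=0$. For $n\ge3$, \eqref{count} is false if $E$ is a small constant. For $n=2$ it is false for large $m$ whenever $E<\rho^2-\sigma^2$. As $\eps$ is arbitrary, this proves the bounds for arbitrary shares.

For $n=2$ and equal shares, take $\theta=1-\beta$. The left side of \eqref{count} is at least $(1-\theta^2)\rho^2$, so we may take any $E<\beta(\rho^2-\sigma^2)$. This gives the last inequality of \eqref{two}.
\end{proof}

Under \eqref{cw} the evader may have far more vertical resource than the whole team, and a full sweep by one pursuer takes time of order $m$. We use short sweeps instead. The evader cannot retreat from many of them, because $N$ is bounded.

\begin{proof}[Proof of the upper bound in Theorem \ref{A}]
Assume $\rho_1>\sigma_1$. Divide the $j$-th coordinate by $\rho_j$ and time by $m$. Then $\|u_i\|\le1$ implies both constraints of a pursuer, so we use the rule above with resource $1$. The evader satisfies $\|v_j\|^2\le\beta_jm$, where $\beta_j=\sigma_j^2/\rho_j^2$. We must catch it in time $O(\log m)$. Fix $\eps>0$ with $\beta_1+5\eps<1$, and let $m$ be large.

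Apply Proposition \ref{supply} to the closed $1$-neighbourhood of $N$, and play the rounds $k>\eps m$. There are $O(1)$ regroupings, and we give each the duration $\log m$. Give each round the duration $\Delta=C_2(\log m)/m$, with $C_2$ so large that the unreleased markers spend at most $\eps m$. Each round may be followed by a \emph{sweep}, during which the unreleased markers stand still.

Put $L=\sqrt{\beta_2/\eps}$ and $H=L\sqrt\Delta$. At the start of round $k$ announce the point $y-2He_2$. The released marker is within $O(m^{-1/2})=o(\sqrt\Delta)$ of this point. So it is between $H$ and $3H$ below the evader, and the abscissa of the evader exceeds its own by some $z_k=o(\sqrt\Delta)$. During the round the marker moves with velocity $(v_1+z_k/\Delta,0)$. At the end of the round it has the abscissa of the evader.

If the evader is then not above the marker, call the round a \emph{dive} and stop the marker. In a dive the evader spends at least $H^2/\Delta=L^2$ of its second resource. Hence there are at most $\eps m$ dives.

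Otherwise the marker sweeps with velocity
$$\big(v_1,\sqrt{\eps/(\Gamma\Delta)}\big),$$
where $\Gamma$ is a large constant. It stops as soon as its total energy is at least $1$, possibly at once, or the sweep has lasted $\Gamma\Delta$. In the latter case the sweep is \emph{full}. The whole schedule lasts at most $m(1+\Gamma)\Delta+O(\log m)=O(\log m)$.

Suppose that there is no capture. Then the evader stays above the marker throughout every sweep. Over a round that is not a dive, together with its sweep, the increment of $y_2$ is therefore at least $-3H$. If the sweep is full, the increment is at least $-3H+\sqrt{\eps\Gamma\Delta}$. All dives together lower $y_2$ by at most $\sqrt{m\Delta}\,\|v_2\|\le m\sqrt{\beta_2\Delta}$, and each regrouping lowers it by $O(1)$. Since $y_2$ is bounded, the number $F$ of full sweeps satisfies
$$F\sqrt{\eps\Gamma\Delta}\le m\sqrt\Delta\,(3L+\sqrt{\beta_2})+O(1).$$
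As $m\sqrt\Delta\to\infty$, a large constant $\Gamma$ ensures $F\le\eps m$.

It follows that at least $(1-3\eps)m$ markers have spent energy at least $1$. On the other hand, the markers spend at most $\eps m$ before release. After release they spend at most $\eps m$ vertically and $(\sqrt{\beta_1m}+o(\sqrt m))^2$ horizontally. This contradicts $\beta_1+5\eps<1$.
\end{proof}

\subsection{Two lemmas for the evader}\label{s3}

The first lemma lets the evader avoid the pursuers who have come near it, at about the cost of the energy they have left.

\begin{lemma}\label{dodge}
Fix $m$, positive numbers $T,d,E$, and $\eps\in(0,1)$. Suppose that the following data are revealed as time passes: a function $U\ge0$ on $[0,T]$ with $\|U\|\le E$, and at most $m$ absolutely continuous paths $p_i:[t_i,T]\to\R^n$ with $|p_i(t_i)|\ge d$ and $|\dot p_i|\le U$. For every sufficiently small $\tau>0$, independently of these data, there is a rule producing a path $\xi$ with
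$$\xi=0\text{ on }[0,\tau],\qquad|\xi|\le d,\qquad \|\dot\xi\|\le(1+\eps)(\|U\|+1),$$
such that $\xi(t)\ne p_i(t)$ for $t\in[t_i,T]$, and $\xi(t)$ depends only on the data up to time $t-\tau$.
\end{lemma}

\begin{proof}
First let $q$ and $p$ be $1$-Lipschitz paths, where $p$ appears at a time at which $|p-q|\ge\zeta$. Given $\theta\in(0,1)$, put $l=\zeta/7$ and $r=\theta^2l/(4\pi)$. We construct, without using the future, a $(1+\theta)$-Lipschitz path $\xi$ with $|\xi-q|\le\zeta$ and $|\xi-p|\ge r$.

Until $p$ appears, let $\xi=q$. Divide the subsequent time into periods of length $l$. At the start of a period let $e$ be the unit vector pointing from $\xi$ to $q$, arbitrary if they coincide. Move with velocity $(1+\theta)e$ until $|\xi-p|=r$. Then keep $\xi=p+re'$, and turn the unit vector $e'$ towards $e$ with angular speed $\theta/r$. This takes time at most $\pi r/\theta=\theta l/4$. If the period has not ended, resume the velocity $(1+\theta)e$. For the rest of the period, $e\cdot(\xi-p)\ge r$.

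The detour changes the endpoint of the period by at most $\theta l$. So the values $D_j$ of $|\xi-q|$ at the ends of the periods satisfy
$$D_{j+1}\le|D_j-(1+\theta)l|+(1+\theta)l\le\max(D_j,4l).$$
Thus $D_j\le4l$, and $|\xi-q|\le7l=\zeta$ at all times.

Now use the new time $s(t)=\int_0^t(U+T^{-1/2})$, in which all the $p_i$ are $1$-Lipschitz. Let $(1+\theta)^m=1+\eps$ and $\xi_0=0$. Obtain $\xi_i$ by the construction above with $q=\xi_{i-1}$, $p=p_i$ and $\zeta=\zeta_i$, after rescaling time by the Lipschitz constant $(1+\theta)^{i-1}$. Here $\zeta_1=d/4$ and $\zeta_{i+1}=r_i/4$, where $r_i$ is the radius corresponding to $\zeta_i$. Then $|\xi_i|\le d/2$, so the condition at the appearance of each path holds. Also $|\xi_m-\xi_i|\le r_i/2$, whence $|\xi_m-p_i|\ge r_m/2$ for all $i$.

In the original time, $|\dot\xi_m|\le(1+\eps)(U+T^{-1/2})$. Put $\xi(t)=\xi_m(\max(t-\tau,0))$. This differs from $\xi_m(t)$ by at most $2(E+1)\sqrt\tau$, which is less than $r_m/2$ for small $\tau$.
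\end{proof}

The second lemma concerns a single move of the evader. Fix $\eps\in(0,1/10)$, and choose $\eta\in(0,d_0/3]$ so that the convex set
$$N'=\{y\in N:\dist(y,\partial N)\ge3\eta\}$$
has volume at least $(1-\eps)|N|$. For $\kappa>0$, let $\phi(|x|)$ be $\varsigma$ times the positive decaying fundamental solution of the operator $-\nabla^2+\kappa^2$ in $\R^n$. We use its standard properties
\begin{equation}\label{phi}
\int_{\R^n}\phi(|x|)\,dx=\frac{\varsigma}{\kappa^2},\qquad 0<-\phi'(r)\le r^{1-n}.
\end{equation}
As $r\to0$, we have $\phi(r)\sim\log(1/r)$ for $n=2$ and $\phi(r)\sim r^{2-n}/(n-2)$ for $n\ge3$. Let
$$I(s)=1+\kappa^2s^2/(2n)+O(s^4)$$
be the regular radial solution of $\nabla^2I=\kappa^2I$.

For small $\ell>0$, let $\nu(ds)=2n(n-1)s^{-n-1}ds$ on $[\ell/2,\eta]$, and put
$$P=\phi(\ell),\qquad\bar\phi=\frac{\varsigma}{\kappa^2|N'|},\qquad V=\int s^2\,d\nu,\qquad\omega=\int(I-1)\,d\nu.$$
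As $\ell\to0$, we have $P\to\infty$ and $\omega\sim\kappa^2V/(2n)$, and direct integration gives
\begin{equation}\label{lim}
\frac VP\to2^{n-1}n(n-1),\qquad\frac{\omega\bar\phi}P\to A:=\frac{2^{n-2}(n-1)\varsigma}{|N'|}.
\end{equation}
These limits do not depend on $\kappa$. By \eqref{phi} and the asymptotics of $\phi$, the positive function $r^{n-1}\phi(r)$ increases near $0$ and tends to $0$ there. Hence, for small $\ell$,
\begin{equation}\label{comp}
P(\ell/r)^{n-1}\le2^{n-1}\phi(r),\qquad \ell/2\le r\le D.
\end{equation}

Let $K\ge8$. A move from $y$ to $y'$ \emph{touches} a point $x$ if
$$|x-y'|\le\ell\qquad\text{or}\qquad\dist(x,[y,y'])\le2\ell/K .$$
The \emph{score} of $x$ is $g=P$ if the move touches $x$, and $g=\phi(|x-y'|)$ otherwise. Thus $0\le g\le P$.

\begin{lemma}\label{move}
Let $K$ be large in terms of $N$ and $\eps$. For every $\kappa$ and all sufficiently small $\ell$, the following hold whenever $x,y\in N$ and $r=|x-y|\ge\ell/2$.

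{\rm(a)} If $y'=y$, then $g\le\phi(r)$.

{\rm(b)} If $y'$ is uniform in $N'$, then $\E g\le\bar\phi+\eps\phi(r)$.

{\rm(c)} If $\E_s$ is the mean over the sphere $|y'-y|=s$, then
$$\int\big(\E_sg-\phi(r)\big)\,\nu(ds)\le\omega\phi(r)-(1-2\eps)r^{2-2n}+C,$$
where $C$ is independent of $\ell$ and $r$.
\end{lemma}

\begin{proof}
We have $g\le\phi(|x-y'|)$ unless the segment passes within $2\ell/K$ of $x$. This exceptional event requires $|y'-y|\ge r/2$, which proves (a). It also requires the direction of the move to lie in a cap of relative measure at most $C(\ell/(Kr))^{n-1}$. In (b) its contribution is therefore at most $CK^{1-n}P(\ell/r)^{n-1}$, with $C$ depending only on $N$. So (b) follows from \eqref{phi} and \eqref{comp}.

For (c), let $G(s)=I(s)\phi(r)-\E_s\phi(|x-y'|)$. This function is continuous, $G(0)=0$, and the divergence theorem gives
$$s^{n-1}G'(s)=\kappa^2\int_0^st^{n-1}G(t)\,dt+\one_{s>r},\qquad s\ne r.$$
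So $G=0$ on $[0,r]$, and $G'(s)\ge s^{1-n}$ for $s>r$. For $r\le\eta$ it follows that
$$\int G\,d\nu\ge(2n-2)\int_r^\eta t^{1-n}(t^{-n}-\eta^{-n})\,dt\ge(1-\eps)r^{2-2n}-C.$$
The last inequality holds because the middle expression is asymptotic to $r^{2-2n}$ as $r\to0$. For $r>\eta$ the resulting bound is trivial if $C$ is large.

It remains to estimate the exceptional event. On it $|x-y'|\le3s$, so
$$g-\phi(|x-y'|)\le\phi(\ell)-\phi(3s)\le\int_\ell^{3s}t^{1-n}dt\le C\ell^{2-n}(s/\ell)^{1/2}.$$
Its contribution to (c) is at most
$$C\Big(\frac{\ell}{Kr}\Big)^{n-1}\ell^{2-n}\int_{r/2}^\infty\Big(\frac s\ell\Big)^{1/2}\frac{ds}{s^{n+1}}\le CK^{1-n}\Big(\frac\ell r\Big)^{1/2}r^{2-2n},$$
with constants depending only on $n$. For large $K$ this is at most $\eps r^{2-2n}$.
\end{proof}

\subsection{Strategy of the evader}\label{s4}

\begin{proposition}\label{lower}
Let the constraints be $\|u_i\|^2\le1$ and $\|v\|^2\le\beta m$, where $0<\beta<1$. For separated initial positions,
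$$\liminf_{m\to\infty}\frac{T_m}{\log m}\ge\frac{|N|}\pi\int_0^\beta\frac{w\,dw}{(1-w)^2}\qquad\text{if }n=2,$$
and $\liminf T_m/m^{1-2/n}>0$ if $n\ge3$.
\end{proposition}

\begin{proof}
We construct a polygonal \emph{guide} $\bar y$ such that the pursuers who come near it have little energy left in total. The evader then follows the guide by means of Lemma \ref{dodge}.

\emph{Step 1. Parameters.} Fix $w_0\in(0,\beta)$, and then $\eps<\min(w_0,1/10)$ so small that
\begin{equation}\label{room}
\eps+(1+\eps)\big(\eps+\sqrt{w_0+2\eps}\big)<\sqrt\beta .
\end{equation}
Take $\eta$ and $N'$ as above. Next choose, in this order, a large $K$, a small $\lambda>0$, a number $\kappa$ with $\bar\phi\le\lambda\eta^2/2$, and a small $c_*>0$. The requirements on $K$, $\lambda$ and $c_*$ appear below. Put $\delta=(\ell/K)^2$, where
$$\ell=m^{-1/2}\log m\quad(n=2),\qquad\ell=C_3m^{-1/n}\quad(n\ge3).$$
If the constant $C_3$ is large, then for all large $m$
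\begin{equation}\label{cheap}
P/\delta\le c_*m .
\end{equation}
Note that $P\sim\frac12\log m$ for $n=2$, and that $P$ has exact order $m^{1-2/n}$ for $n\ge3$.

Decisions are made at the times $0,\delta,2\delta,\dots$. At each of them the guide chooses a point $y'$, and then moves uniformly from its current position $y$ to $y'$ in time $\delta$. The first choice is $y'=y_0\in N'$.

A parameter $w$ starts at $w_0$. At every later decision we put
$$b=\frac{1-w}P,\qquad p=\frac{\delta b}{4(1-2\eps)w},\qquad\gamma=\frac{bp\,\omega\bar\phi}{1-3\eps},$$
and replace $w$ by $w'=w-\gamma$. We continue while $w\ge\eps$. This recursion does not depend on the play, and $\gamma\to0$ uniformly as $m\to\infty$. By \eqref{lim}, its total duration is
\begin{equation}\label{time}
T=(1+o(1))(1-2\eps)(1-3\eps)\,\frac{4P}A\int_\eps^{w_0}\frac{w\,dw}{(1-w)^2}.
\end{equation}
The sum of all the $\gamma$ is at most $1$. So, for large $m$,
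\begin{equation}\label{sump}
\sum p\le C_0:=\frac2{(1-w_0)A}.
\end{equation}
Moreover, $p\omega\to0$ and $p\le\delta/(\eps P)\le C\ell^n/K^2$, where $C$ depends only on $n$ and $\eps$. Using \eqref{comp}, we may therefore choose $K$ so that Lemma \ref{move} applies and, for large $m$,
\begin{equation}\label{small}
p\int d\nu+\frac{p\omega}{1-2\eps}\le1,\qquad p\,r^{2-2n}\le\tfrac12\phi(r)\quad(\ell/2\le r\le D).
\end{equation}

\emph{Step 2. The potential.} A pursuer becomes \emph{tagged}, for ever, at the first decision whose move touches its position at the time of that decision. Its \emph{weight} $a_i$ is $\exp(-E_i)$, where $E_i$ is the energy it has spent. The weight is frozen at the moment of tagging. Let $g_i=P$ for a tagged pursuer, and let $g_i$ be its score for the latest move otherwise. Put
$$W_w(g)=w+(1-w)g/P,\qquad\Theta(y)=\dist(y,N')^2.$$
Just after a decision, with the updated value of $w$, define
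$$\Phi=\sum_{i=1}^ma_iW_w(g_i)+\frac{\lambda m}P\,\Theta(y')+\eps^{-2}\mathcal E .$$
Here $\mathcal E$ is the energy of the guide, including the move just chosen. A tagged pursuer contributes the constant $a_i$. For large $m$ nobody is tagged at time $0$, and initially
\begin{equation}\label{init}
\Phi\le m\big(w_0+\phi(d_0)/P\big)\le(w_0+\eps)m .
\end{equation}

Consider a later decision and a pursuer who is still untagged. Let $r_0>\ell$ and $r$ be its distances from $y$ at the previous and at the present decision, and let $a_0$ and $a$ be its weights at these times. In between it has spent some energy $e\le1$ and has moved at most $\sqrt{\delta e}\le\ell/K$. So $r\ge\ell/2$, and \eqref{phi} gives $\phi(r)-\phi(r_0)\le r^{1-n}\sqrt{\delta e}$. Hence
$$W_w(\phi(r))-\exp(e)\,W_w(\phi(r_0))\le b\,r^{1-n}\sqrt{\delta e}-we\le\frac{\delta b^2}{4w}\,r^{2-2n}.$$
In other words,
\begin{equation}\label{gain}
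aY\le a_0W_w(\phi(r_0)),\qquad Y:=W_w(\phi(r))-bp(1-2\eps)r^{2-2n}.
\end{equation}
The right side of this inequality is the previous contribution of the pursuer to $\Phi$.

\emph{Step 3. The decision.} We define a random point $y'$ for which the mean increase of $\Phi$ is at most $p\,\eps m/C_0$. The guide then chooses a possible value of $y'$ for which the increase does not exceed its mean.

First suppose that $\Theta(y)\le\eta^2$. With probability $p\,\nu(ds)$, jump a distance $s$ in a uniform direction. With probability $p\omega/(1-2\eps)$, go to a uniform point of $N'$. Otherwise stay at $y$. This is a probability distribution by \eqref{small}. For an untagged pursuer, Lemma \ref{move} gives
$$\E g\le\phi(r)+p\Big[-(1-2\eps)r^{2-2n}-\eps\omega\phi(r)+\frac{\omega\bar\phi}{1-2\eps}+C\Big].$$
In particular $\E g\le\phi(r)+1$ for large $m$. Since $W_{w'}(g)=W_w(g)-\gamma+\gamma g/P$, we obtain
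$$\frac{\E W_{w'}(g)-Y}{bp\,\omega}\le-\eps\phi(r)+\frac{\bar\phi}{1-2\eps}-\frac{\bar\phi}{1-3\eps}+\frac C\omega+\frac{\bar\phi\,(\phi(r)+1)}{(1-3\eps)P}.$$
As $P$ and $\omega$ tend to infinity, the right side is negative for large $m$, uniformly in $r$. By \eqref{gain}, the sum over the pursuers does not increase in the mean.

The mean of $\Theta$ over the sphere of radius $s$ about $y$ is at most $\Theta(y)+s^2$. To see this, bound $\Theta$ by the squared distance to the point of $N'$ nearest to $y$. So the other two terms of $\Phi$ increase in the mean by at most
$$p\Big[\frac{\lambda mV}P+\frac{V+2\omega D^2}{\eps^2\delta}\Big].$$
By \eqref{lim} and \eqref{cheap}, this is at most $p\,\eps m/C_0$ if $\lambda$ and $c_*$ are small. The requirement on $\lambda$ does not involve $\kappa$, so the order of choices is legitimate.

Now suppose that $\Theta(y)>\eta^2$. Take $y'$ uniform in $N'$. Since $W_{w'}(g)\le W_w(g)$, Lemma \ref{move}(b) and \eqref{small} give $\E W_{w'}(g)\le Y+\bar\phi/P$. The mean increase of $\Phi$ is thus at most
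$$\frac{m\bar\phi}P-\frac{\lambda m\eta^2}P+\frac{D^2}{\eps^2\delta}.$$
This is negative for small $c_*$, by \eqref{cheap} and the choice of $\kappa$.

\emph{Step 4. Avoiding capture.} By convexity the guide stays within $2\eta$ of $N'$. By \eqref{sump} and \eqref{init}, we always have $\Phi\le(w_0+2\eps)m\le m$. A pursuer has at most $1-E_i\le a_i$ of its energy left when it is tagged. Consequently $\|\dot{\bar y}\|\le\eps\sqrt m$, and the function
$$U(t)=|\dot{\bar y}(t)|+\Big(\sum_{i\text{ tagged by time }t}|u_i(t)|^2\Big)^{1/2},\qquad 0\le t\le T,$$
satisfies $\|U\|\le(\eps+\sqrt{w_0+2\eps})\sqrt m$.

Apply Lemma \ref{dodge} with $d=\sqrt\delta$ to the paths $p_i=x_i-\bar y$, each starting at the moment of tagging. At that moment $|p_i|\ge\ell/2\ge d$. Let the evader move along $\bar y+\xi$ and stop at time $T$. For large $m$ it stays in $N$, and $\|v\|^2\le\beta m$ by \eqref{room}. It avoids all tagged pursuers. An untagged pursuer starts each step more than $2\sqrt\delta$ from the segment of the guide, and moves at most $\sqrt\delta$ during the step. Since $|\xi|\le\sqrt\delta$, it cannot meet the evader either.

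This holds for all admissible controls of the pursuers. Take the lag $\tau$ to divide $\delta$. Then $v$ on $[j\tau,(j+1)\tau]$ is determined by the controls of the pursuers on $[0,j\tau]$. Against any strategy of the pursuers, induction on $j$ therefore defines an admissible $v$ that avoids capture on $[0,T]$. Thus $T_m\ge T$.

For $n\ge3$ the claim now follows from \eqref{time}. For $n=2$ we have $A=2\pi/|N'|$, so $4P/A\sim|N'|(\log m)/\pi$. It remains to let $\eps\to0$ and then $w_0\to\beta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{A}--\ref{C}]
For equal shares, dividing time by $m/\rho^2$ turns \eqref{eu} into the constraints of Proposition \ref{lower} with $\beta=\sigma^2/\rho^2$. Since
$$\int_0^\beta\frac{w\,dw}{(1-w)^2}=\frac\beta{1-\beta}-\log\frac1{1-\beta},$$
Theorems \ref{B} and \ref{C} follow.

Under \eqref{cw}, the controls of the pursuers satisfy \eqref{eu} with equal shares and $\rho^2=\rho_1^2+\rho_2^2$. Every $v$ with $\|v\|\le\sigma:=\min(\sigma_1,\sigma_2)$ satisfies \eqref{cw}, and $\sigma<\rho$. Hence the lower bound of Theorem \ref{B} implies that of Theorem \ref{A}.
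\end{proof}

\section{Discussion and conclusion}

Dividing a sufficient resource equally among $m$ pursuers does not prevent capture, but it delays it. For separated initial positions we have found the order of this delay. In the plane it is $m\log m$, under both kinds of constraints. Under Euclidean constraints in dimension $n\ge3$ it is $m^{2-2/n}$. In the planar Euclidean game, as $m\to\infty$ and then $\sigma\uparrow\rho$, the leading term depends only on the area of $N$ and on the surplus $\rho^2-\sigma^2$. In this limit no division of the resource is worse than the equal one.

The strategies need the following information. The pursuers act as a team with a common clock, and they remember their markers, backlogs and spent energies. This is allowed by Definition \ref{strat}, which is wider than the class of feedback rules $U_i(x_i,y,v)$ in \cite{src}. The supply of pursuers uses one position of the evader per round, and only one pursuer at a time uses the current value of $v$. The evader uses only positions and past controls. The lower bounds hold against all strategies of Definition \ref{strat}, and hence against feedback rules as well.

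We have not shown that $T_m/T_m^*$ converges for fixed $\beta$. The leading constant under coordinate-wise constraints also remains open.

\begin{es}
Let $N$ be the ellipse with semi-axes $3$ and $2$, as in \cite{src}, so that $|N|=6\pi$. Let the evader start at its centre and the pursuers on its boundary. Under \eqref{cw} with $\rho_1^2=2.01$, $\sigma_1^2=2$ and any positive $\rho_2,\sigma_2$, the optimal pursuit time has order $m\log m$. Under \eqref{eu} with equal shares, $\rho^2=2.01$ and $\sigma^2=2$, Theorem \ref{B} gives
$$581\,m\log m\le T_m\le598\,m\log m$$
for all sufficiently large $m$.
\end{es}

\end{document}
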